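# Singly Exponential Private PEZ Protocols and a Superpolynomial Lower Bound for Symmetric Functions

Claude

*Autonomous unpublished manuscript*

*Abstract.* In a private PEZ protocol, players compute a function of their secret inputs, without randomness, by taking candies from a prefilled dispenser. The known bounds on the number of candies are $O((2^n)!)$ for a general function of $n$ bits and $O(n\cdot n!)$ for a symmetric one.

We prove that $2^{6n}$ candies suffice for every Boolean function of $n$ bits, so the worst-case length is $2^{\Theta(n)}$. For any input domains and any fixed output alphabet, the length is polynomial in the size of the truth table. We also prove that privacy has a superpolynomial cost: counting the ones among $n$ bits takes $n+1$ candies without privacy, but $n^{\Omega(\log n/\log\log n)}$ with it.

## I. Introduction

Balogh, Csirik, Ishai and Kushilevitz [1] introduced a deterministic model of secure multi-party computation. A dispenser is filled with a public sequence of colored candies, called the initial string. Following a fixed schedule, the players secretly remove numbers of candies that depend on their inputs. The color of the next candy is the output. The difficulty is that a player sees the candies he removes, and these must reveal nothing about the other inputs.

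Every function can be computed in this way [1], but the length bound for that construction is doubly exponential, $O((2^n)!)$ in the estimate of [2], [3]. Abe, Iwamoto and Ohta [2], [3] obtained $O(n\cdot n!)$ for symmetric functions. They also refined the general construction, for example from 72 to 50 candies for the parity of three bits [4], and treated non-binary inputs [5]. We know of no earlier singly exponential bound, even for majority, and of no earlier superlinear lower bound for a symmetric function.

This leaves two basic questions. Is doubly exponential length necessary in general? Do all symmetric functions have protocols of polynomial length? We answer both in the negative.

Section III gives the general construction. We first let the string in the dispenser depend on the inputs, provided that the players can spell it out together. We then remove this dependence one player at a time. Both stages use a gadget with which one player turns everything the others take into a fixed periodic word. The gadget is based on the classical Prouhet–Thue–Morse morphism [6].

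Section IV gives the lower bounds. The bound for counting uses an approximate version of the Euclidean argument behind the periodicity theorem of Fine and Wilf [7]. For majority and parity we prove the weaker bound $\Omega(n^3)$, adapting the moment method of Krasikov and Roditty [8].

## II. Preliminaries

Let $\Gamma=\{0,\dots,\gamma-1\}$, $\gamma\ge2$, be the alphabet. Player $i\in[n]$ holds $x_i\in X_i=\{0,\dots,m_i-1\}$, where $m_i\ge2$. Put $X=X_1\times\dots\times X_n$ and $N=|X|$. We write $u\preceq v$ if the word $u$ is a prefix of $v$, and $\alpha_q$ for the $q$th letter of $\alpha$. The Hamming weight of a binary vector $y$ is $|y|$. Logarithms are to base 2.

*Definition 1 ([1]):* A *PEZ protocol* consists of an initial string $\alpha\in\Gamma^*$ and a sequence of moves. Each move names a player $i$ and specifies, for each value of $x_i$, how many letters are removed from the front of the remaining string. The protocol *computes* $f:X\to\Gamma$ if, for every $x$, the first letter left after the last move is $f(x)$. It is *private* if the word removed in each move depends only on the move and on the input of the player making it. Its *length* is $|\alpha|$.

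*Definition 2:* A *program* $\Pi$ is a sequence of instructions $(i,D,w)$ with $i\in[n]$, $D\subseteq X_i$ and $w\in\Gamma^*$. Its output $\Pi(x)$ is the concatenation, in order, of the words $w$ for which $x_i\in D$. Its *size* is the sum of $|w|$ over all instructions, including those with $D=\emptyset$. It is *uniform* if $|\Pi(x)|$ does not depend on $x$.

Programs can be concatenated, and a fixed word $w$ is identified with the program $(1,X_1,w)$. Suppose that a program $W$ and a word $\alpha$ satisfy

$$W(x)\,f(x)\preceq\alpha\qquad\text{for all }x\in X. \tag{1}$$

Treat each instruction $(i,D,w)$ as a move in which player $i$ removes $|w|$ letters if $x_i\in D$, and none otherwise. By (1), the removed word is $w$ or the empty word, respectively, and the output is $f(x)$. Thus (1) gives a private protocol of length $|\alpha|$. Conversely, every private protocol gives a program satisfying (1), with one instruction for each move and each value of the mover's input.

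## III. Protocols for Arbitrary Functions

### A. Main Theorem

*Theorem 1:* Every $f:X\to\Gamma$ has a private PEZ protocol of length at most

$$(2\gamma^2)^n\,N^3 .$$

In particular, every $f:\{0,1\}^n\to\{0,1\}$ has one of length at most $2^{6n}$.

Since $n\le\log N$, the bound is at most $N^{4+2\log\gamma}$. For a function of $n$ bits with an arbitrary range we may take $\gamma\le2^n$, which gives $2^{O(n^2)}$.

*Corollary 1:* The minimum length of a private PEZ protocol, maximized over all Boolean functions of $n$ bits, is $2^{\Theta(n)}$.

*Proof:* For the lower bound, let $f(u,v)$ test the equality of two strings of $\lfloor n/2\rfloor$ bits, and fix the remaining bit if $n$ is odd. The number of removed letters has the form $a(u)+b(v)$. If $a(u)=a(u')$, then $f(u',u)=f(u,u)$, so $u'=u$. Hence there are at least $2^{\lfloor n/2\rfloor}$ different final positions. ∎

The proof of Theorem 1 uses three lemmas.

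### B. Switching a Program Off

Let $P=0\,1\cdots(\gamma-1)$. For $c\in\Gamma$, write $P=u_cv_c$ with $|u_c|=c$. Define a morphism $\varphi$ of $\Gamma^*$ by

$$\varphi(c)=v_cu_c .$$

Thus $\varphi(c)$ is the cyclic shift of $P$ that *begins with $c$*. For $\gamma=2$ we have $\varphi(0)=01$ and $\varphi(1)=10$. Applying $\varphi$ to every word of a program $\Pi$ gives a program $\varphi\Pi$ with output $\varphi(\Pi(x))$ and $\gamma$ times the size.

*Lemma 1:* Let $\Pi$ have size $s$, and let $j\in[n]$ and $E\subseteq X_j$. There is a program $\mathrm{Sw}_{j,E}(\Pi)$ of size exactly $2\gamma s$ whose output is

$$\begin{cases}\varphi(\Pi(x))&\text{if }x_j\in E,\\ P^{\,s+|\Pi(x)|}&\text{if }x_j\notin E.\end{cases}$$

*Proof:* Split $\Pi$ into $s$ instructions of one letter each. Replace each instruction $(i,D,c)$ by

$$(j,X_j\setminus E,u_c),\qquad(i,D,v_cu_c),\qquad(j,X_j\setminus E,v_c).$$

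These have total size $2\gamma$. If $x_j\in E$, the outer two produce nothing, and the whole output is $\varphi(\Pi(x))$. If $x_j\notin E$, the three instructions produce $u_c(v_cu_c)v_c=P^2$ when $x_i\in D$, and $u_cv_c=P$ otherwise. The first case occurs $|\Pi(x)|$ times. ∎

If $\Pi$ is uniform, the output for $x_j\notin E$ is a fixed word. It depends on $\Pi$ only through its size and output length.

### C. A String That Depends on the Inputs

*Definition 3:* A *relative protocol* for $f$ is a pair $(W,V)$ of programs such that $V$ is uniform and

$$W(x)\,f(x)\preceq V(x)\qquad\text{for all }x\in X.$$

Its *size* is the size of $V$.

*Lemma 2:* Every $f:X\to\Gamma$ has a relative protocol of size $(2\gamma)^nN$.

*Proof:* Put $s_k=(2\gamma)^km_1\cdots m_k$. We prove the following by induction on $k$. There are a number $\ell_k$ and a single program $W_k$ such that every function $g$ of $x_1,\dots,x_k$ has a relative protocol $(W_k,V^g)$ in which $V^g$ has size $s_k$ and output length $\ell_k$.

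For $k=0$, the function $g$ is a letter. Take $W_0$ empty, $V^g=g$ and $\ell_0=1$.

For $k\ge1$, put $m=m_k$ and $K=s_{k-1}+\ell_{k-1}$. Let $g_v$ be the restriction of $g$ to $x_k=v$, and define

$$V^g=\prod_{v=0}^{m-1}\mathrm{Sw}_{k,\{v\}}(V^{g_v}).$$

Its size is $2\gamma ms_{k-1}=s_k$. By Lemma 1, if $x_k=z$, then

$$V^g(x)=P^{zK}\,\varphi(V^{g_z}(x))\,P^{(m-1-z)K}.$$

The length of this word depends on neither $x$ nor $g$. Call it $\ell_k$.

Let $W_k$ consist of the instructions $(k,\{z\},P^{zK})$ for $z\in X_k$, followed by $\varphi W_{k-1}$. This program does not depend on $g$. Since $\varphi(c)$ begins with $c$, for $x_k=z$ we have

$$W_k(x)\,g(x)\preceq P^{zK}\varphi\bigl(W_{k-1}(x)\,g_z(x)\bigr)\preceq P^{zK}\varphi(V^{g_z}(x))\preceq V^g(x).\qquad∎$$

### D. Removing the Dependence

*Lemma 3:* Let $(W,V)$ be a relative protocol for $f$ of size $s$, and let $j\in[n]$. There is a relative protocol $(W',V')$ for $f$, of size at most $\gamma m_j^2s$, such that $V'(x)$ is independent of $x_j$ and of every variable of which $V(x)$ is independent.

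*Proof:* Put $m=m_j$. Let $\ell\le s$ be the output length of $V$, and put $K=s+\ell\le2s$.

For $v\in X_j$, obtain $V_v$ from $V$ by replacing each instruction $(j,D,w)$ with $(j,X_j,w)$ if $v\in D$, and with $(j,\emptyset,w)$ otherwise. Then $V_v$ has size $s$ and output length $\ell$. Its output on $x$ is the output of $V$ with $x_j$ set to $v$. Define

$$V'=\prod_{v=0}^{m-1}\Bigl(P^{(m-1-v)K}\;\varphi V_v\Bigr). \tag{2}$$

This program is uniform and has the required independence. Its size is

$$\gamma\Bigl(K\,\frac{m(m-1)}2+ms\Bigr)\le\gamma m^2s .$$

It remains to reach the block $\varphi(V_{x_j}(x))$ in (2). Let $E_v=\{z\in X_j:z>v\}$, and define

$$G=\prod_{v=0}^{m-2}\Bigl(\bigl(j,E_v,P^{(m-1-v)K}\bigr)\;\mathrm{Sw}_{j,E_v}(V_v)\Bigr).$$

Suppose that $x_j=z$. A factor of $G$ with $v<z$ produces the same word as the corresponding factor of (2). Each of the remaining $m-1-z$ factors produces $P^K$. Hence

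$$G(x)=\Bigl(\prod_{v<z}P^{(m-1-v)K}\varphi(V_v(x))\Bigr)P^{(m-1-z)K}.$$

Since $V_z(x)=V(x)$, comparison with (2) gives $G(x)\varphi(V(x))\preceq V'(x)$. Let $W'$ be $G$ followed by $\varphi W$. Then

$$W'(x)f(x)\preceq G(x)\,\varphi\bigl(W(x)f(x)\bigr)\preceq G(x)\,\varphi(V(x))\preceq V'(x).\qquad∎$$

*Proof of Theorem 1:* Start with Lemma 2, and apply Lemma 3 for $j=1,\dots,n$. In the resulting relative protocol $(W,V)$, the output of $V$ is a fixed word $\alpha$. Thus (1) holds, and

$$|\alpha|\le(2\gamma)^nN\prod_{j=1}^n\gamma m_j^2=(2\gamma^2)^nN^3.\qquad∎$$

*Remark 1:* For symmetric Boolean functions the gain over [3] is asymptotic, since $2^{6n}$ falls below $n\cdot n!$ only near $n=170$. Our protocols also use exponentially many moves, whereas those of [3] use $n^2$.

## IV. Lower Bounds for Symmetric Functions

### A. Statements and Notation

In this section all inputs are bits. Without privacy, every symmetric function has a protocol of length $n+1$: list its values in order of weight, and let player $i$ remove $x_i$ letters. The following bounds hold for any alphabet containing the range of the function.

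*Theorem 2:* Every private PEZ protocol for $f(x)=x_1+\dots+x_n$ has length $n^{\Omega(\log n/\log\log n)}$.

*Theorem 3:* Let $f:\{0,1\}^n\to\{0,1\}$ be symmetric, with different values at weights $w$ and $w+1$ for some $w\in[n/4,3n/4]$. Every private PEZ protocol for $f$ has length $\Omega(n^3)$. This applies to majority and parity.

Fix a private protocol whose initial string $\alpha$ has length $L$. Split its program into *steps* $(i_t,\{b_t\},a_t)$, $t=1,\dots,T$, of one letter each. Step $t$ is *active* on $x$ if $x_{i_t}=b_t$. Every step is active on $0^n$ or on $1^n$, so $T\le2L$.

Add a step $T+1$ that is always active and stands for reading the output. Let $p_t(x)$ be the number of active steps among $1,\dots,t$. This is an affine function of $x$ with values in $\{0,\dots,L\}$. By (1),

$$\alpha_{p_t(x)}=a_t\quad\text{if }t\le T\text{ is active on }x,\qquad\qquad\alpha_{p_{T+1}(x)}=f(x). \tag{3}$$

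The idea for Theorem 2 is as follows. The final positions of nearby inputs carry different letters but are preceded by nearly the same words. We use this to find many different letters in ever shorter intervals of $\alpha$.

In subsections B and C, $n$ is sufficiently large and $B=\lceil(\log n)^2\rceil$. We may assume $L\le2^{B/2}$, since otherwise the bound of Theorem 2 holds. In particular, $(n+1)(L+1)\le2^{B-1}$. For an integer $M$, write

$$M'=\lfloor M/B^4\rfloor .$$

### B. Links

A *frame* of dimension $d$ is a map from $\{0,1\}^d$ to a Boolean cube in which each output coordinate is a constant, an input coordinate, or the negation of an input coordinate. A composition of frames is a frame. The next lemma finds a frame on which an affine function depends only on the weight.

*Lemma 4:* Let $g$ be an affine map from $\{0,1\}^d$ to $\mathbb Z$ or $\mathbb Z^2$, with coefficients $g_1,\dots,g_d$, that takes at most $2^{B-1}$ values. Let $J\subseteq[d]$ have size $M\ge\sqrt n$. Then there is $j\in J$ with the following property. For all but a fraction $\exp(-n^{1/3})$ of the points $y\in\{0,1\}^d$, there is a frame $\eta$ of dimension $2M'+1$ such that, for all $z$, the point $\eta(z)$ agrees with $y$ outside $J$ and

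$$g(\eta(z))=g(y)+(|z|-M')\,g_j .$$

*Proof:* Let $y$ be uniformly random. The *effect* of a set $R$ of coordinates is the change in $g$ caused by flipping them in $y$. It equals $\sum_{k\in R}(1-2y_k)g_k$, so it depends only on the coordinates in $R$.

Let $U\subseteq J$ have size $B$. With the other coordinates fixed, at least half of the assignments to $U$ share their value of $g$ with another assignment. For each of these, some nonempty $R\subseteq U$ has effect zero. For any $k\in R$, the set $R\setminus\{k\}$ then has effect $\pm g_k$.

Hence we can choose $j(U)\in U$ such that, with probability at least $1/(2B)$, some subset of $U\setminus\{j(U)\}$ has effect $\pm g_{j(U)}$. Complementing $y$ negates all effects. Each of the two signs therefore occurs with probability at least $1/(4B)$.

By averaging, some $j\in J$ equals $j(U)$ for at least a fraction $1/B$ of the $B$-subsets $U\subseteq J$ that contain it. Choose at random $\lfloor M/B\rfloor$ disjoint $(B-1)$-subsets $A$ of $J\setminus\{j\}$. In expectation, at least $M/(2B^2)$ of them satisfy $j(A\cup\{j\})=j$. Fix a choice attaining this bound, and divide these sets into two groups of at least $M/(5B^2)$ sets each.

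In each set of the first group we look for a subset of effect $+g_j$, and in each set of the second group for one of effect $-g_j$. These trials are independent, and each succeeds with probability at least $1/(4B)$. By the Chernoff bound, both groups have at least $M/(40B^3)\ge M'+1$ successes, except with probability at most

$$2\exp\bigl(-M/(160B^3)\bigr)\le\exp(-n^{1/3}).$$

When they do, take $M'+1$ of the subsets of effect $+g_j$ and $M'$ of those of effect $-g_j$. Assign a coordinate of $z$ to each. Obtain $\eta(z)$ from $y$ by flipping each subset of the first kind whose coordinate is 1, and each subset of the second kind whose coordinate is 0. The total effect is $(|z|-M')g_j$. ∎

*Definition 4:* Positions $q$ and $\tilde q$ of $\alpha$ are *$M$-linked* if there are a step $t\le T+1$ and a frame $\xi:\{0,1\}^{2M+1}\to\{0,1\}^n$ such that, for all $y$, step $t$ is active on $\xi(y)$ and

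$$p_t(\xi(y))=q+(|y|-M)(\tilde q-q).$$

The link is *real* if $t\le T$. An *$(M,k)$-chain* is a path of at most $k$ such links, possibly none. It is *real* if all its links are real.

Complementing $y$ shows that being linked is symmetric. Fixing equally many coordinates to 0 and to 1 shows that an $M$-link is also a link for every smaller parameter. By (3), *the two ends of a real chain carry the same letter*.

The key fact is that any link can be moved to the left with little distortion, and that it then becomes real.

*Lemma 5:* Let $\sqrt n\le M\le n$, let $q$ and $\tilde q$ be $M$-linked, and let $\Delta$ be an integer with $1\le\Delta<q$. Then $q-\Delta$ and $\tilde q-\tilde\Delta$ are joined by a real $M'$-link, for some integer $\tilde\Delta$ with

$$|\tilde\Delta-\Delta|\le4\Delta/M .$$

*Proof:* Let $(t,\xi)$ witness the link, and put $\delta=\tilde q-q$. The activity of any step on $\xi(y)$ is either constant or equivalent to one condition $y_j=b$.

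Fix a step $s<t$. Let $c_j^b$ count the steps in $(s,t]$ whose activity is equivalent to $y_j=b$, and put $c_j=\max(c_j^0,c_j^1)$. Let $g_j$ be the coefficient of $y_j$ in $g=p_s\circ\xi$. Then $\delta-g_j=c_j^1-c_j^0$, so

$$|\delta-g_j|\le c_j. \tag{4}$$

Discard one coordinate so that the activity of step $s$ does not depend on the other $2M$. Divide these into a set $J$ of $M$ coordinates with the smallest values of $c_j$ and a set $H$ of the other $M$. Call $y$ *good for $s$* if

1) a frame as in Lemma 4, applied to $g$ and $J$, exists for $y$, and
2) $c_j^{y_j}=c_j$ for at least $M/4$ coordinates $j\in H$.

By Lemma 4 and Hoeffding's inequality, the probability that a uniform $y$ fails to be good for some $s<t$ is at most

$$2L\bigl(\exp(-n^{1/3})+\exp(-M/8)\bigr)<\frac1{2M+2}\le\Pr\{|y|=M\}.$$

So we can fix $y$ of weight $M$ that is good for every $s<t$.

Step $t$ is the $q$th active step on $\xi(y)$. Now let $s$ be the $(q-\Delta)$th active step, and use the notation above for this $s$. Since $s<t$, we have $s\le T$. Exactly $\Delta$ steps in $(s,t]$ are active on $\xi(y)$, so condition 2) gives

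$$\max_{j\in J}c_j\le\min_{j\in H}c_j\le4\Delta/M. \tag{5}$$

Condition 1) gives $j\in J$ and a frame $\eta$ with

$$p_s(\xi(\eta(z)))=q-\Delta+(|z|-M')g_j .$$

Step $s$ is active on all of $\xi\circ\eta$, because $\eta(z)$ agrees with $y$ outside $J$. Thus $q-\Delta$ and $q-\Delta+g_j$ are joined by a real $M'$-link. The second position is $\tilde q-\tilde\Delta$ with $\tilde\Delta=\Delta+\delta-g_j$. Inequalities (4) and (5) complete the proof. ∎

*Lemma 6:* Let $\sqrt n\le M\le n$ and $k\le M/6$. Suppose that $q$ and $\tilde q$ are joined by an $(M,k)$-chain, and let $1\le\Delta<q$. Then $q-\Delta$ and $\tilde q-\tilde\Delta$ are joined by a real $(M',k)$-chain, for some $\tilde\Delta$ with $1\le\tilde\Delta\le2\Delta$.

*Proof:* Apply Lemma 5 to the links in order. Each application yields a position of $\alpha$ and a positive integer shift, so the hypothesis of the next application holds. The shift grows by a factor of at most $(1+4/M)^k\le e^{2/3}<2$. ∎

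### C. Proof of Theorem 2

Put

$$h=\lfloor n^{1/4}\rfloor,\qquad r=\Bigl\lfloor\frac{\log n}{40\log\log n}\Bigr\rfloor,\qquad M_0=\lfloor n/B^5\rfloor,\qquad M_{\rho+1}=M_\rho'.$$

Since $B\le(\log n)^3$, we have $M_\rho\ge n/B^{6(\rho+1)}\ge\sqrt n$ for $0\le\rho\le r$. Also $2^r=n^{o(1)}$. Hence, for these $\rho$,

$$2^\rho h\le M_\rho/6,\qquad 4\cdot2^\rho/h\le n^{-1/5}. \tag{6}$$

We will find a position $Q$ for which the following holds for every $\rho\le r$.

> $(C_\rho)$ There are at least $h/2^\rho$ positions $Q-\Delta$, with $1\le\Delta\le Ln^{-\rho/5}$, that carry pairwise different letters. Each is joined to $Q$ by an $(M_\rho,2^\rho h)$-chain.

*Base case.* Apply Lemma 4 to $g(x)=(|x|,p_{T+1}(x))$ with $J=[n]$. Writing $n'=\lfloor n/B^4\rfloor$, we obtain integers $w,q,\delta$ and a frame $\eta$ of dimension $2n'+1$ such that

$$|\eta(z)|=w+(|z|-n'),\qquad p_{T+1}(\eta(z))=q+(|z|-n')\delta .$$

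By (3), position $q+k\delta$ carries the letter $w+k$ for $0\le k\le h$. In particular, these positions are distinct. Fixing $2k$ coordinates of $z$ to 1 shows that $q+k\delta$ and $q+(k+1)\delta$ are $(n'-k)$-linked, and hence $M_0$-linked. Let $Q$ be the largest of the $h+1$ positions. The other $h$ satisfy $(C_0)$.

*Induction step.* Assume $(C_\rho)$ with $\rho<r$, and put $D=Ln^{-\rho/5}$. List the shifts as

$$0=\Delta_0<\Delta_1<\dots<\Delta_\mu\le D,\qquad\mu\ge h/2^\rho .$$

At least half of the indices $i\in[\mu]$ satisfy $\Delta_i-\Delta_{i-1}\le2D/\mu$. For each of them, apply Lemma 6 with shift $\Delta_i-\Delta_{i-1}$ to the chain from $Q-\Delta_{i-1}$ to $Q$. For $i=1$ this is the empty chain. We obtain a real $(M_{\rho+1},2^\rho h)$-chain from $Q-\Delta_i$ to a position $Q-\tilde\Delta_i$, where by (6)

$$1\le\tilde\Delta_i\le4D/\mu\le Dn^{-1/5}.$$

Since the chain is real, $Q-\tilde\Delta_i$ carries the same letter as $Q-\Delta_i$. The new positions therefore carry pairwise different letters. Each is joined to $Q$, by way of $Q-\Delta_i$, by an $(M_{\rho+1},2^{\rho+1}h)$-chain. This proves $(C_{\rho+1})$.

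Finally, $(C_r)$ implies $Ln^{-r/5}\ge1$. Hence $L\ge n^{r/5}=n^{\Omega(\log n/\log\log n)}$. ∎

*Remark 2:* The proof applies to any symmetric function that takes distinct values on every $h+1$ consecutive weights, such as the weight modulo $h+1$.

### D. Proof of Theorem 3

We use the following case of Paturi's theorem [9]. Suppose that a symmetric Boolean function of $d$ bits has different values at weights $w$ and $w+1$, where $d/5\le w\le4d/5$. Then every real polynomial that approximates it within $1/3$ on $\{0,1\}^d$ has degree $\Omega(d)$.

Replace all letters other than 1 by 0, which preserves (3), and put $p=p_T$. Since $f$ depends on every variable, all coefficients of $p$ are nonzero. Their absolute values sum to $\max p-\min p<L$. So some variable $x_i$ has a coefficient of absolute value $D$, with $1\le D<L/n$. Fix $x_i$ to the value that makes $p$ smaller, and let $x^+$ be $x$ with this bit flipped. Then $p(x^+)=p(x)+D$.

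Let $\lambda_t(y)$ be the indicator that step $t$ is active on $y$. It is affine in $y$. By (3), every univariate polynomial $R$ satisfies

$$\sum_{q=1}^{p(y)}\alpha_q\,R\bigl(q-p(x)-1\bigr)=\sum_{t=1}^Ta_t\,\lambda_t(y)\,R\bigl(p_t(y)-p(x)-1\bigr).$$

Subtract the case $y=x$ from the case $y=x^+$. It follows that

$$A(x)=\sum_{j=0}^{D-1}\alpha_{p(x)+1+j}\,R(j)$$

agrees with a polynomial of degree at most $\deg R+1$ in the other $n-1$ variables.

Put $k=\lceil3\sqrt D\rceil$, and define $R$ by

$$R(D\sin^2\theta)=\Bigl(\frac{\sin k\theta}{k\sin\theta}\Bigr)^4 .$$

Since $(\sin k\theta/\sin\theta)^2$ is a polynomial of degree $k-1$ in $\sin^2\theta$, this defines a polynomial of degree $2k-2$. We have $R(0)=1$ and, for $1\le j\le D$,

$$0\le R(j)\le\Bigl(\frac{D}{k^2j}\Bigr)^2\le\frac1{81j^2}.$$

As $\alpha_{p(x)+1}=f(x)$, we obtain $|A(x)-f(x)|<1/3$. Paturi's theorem, applied to the restricted function, gives $k=\Omega(n)$. Hence $D=\Omega(n^2)$ and $L>nD=\Omega(n^3)$. ∎

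## V. Conclusion

The worst-case length of private PEZ protocols for Boolean functions of $n$ bits is $2^{\Theta(n)}$. Symmetric functions need only linear length without privacy, but some of them need superpolynomial length with it.

The optimal length for symmetric functions remains undetermined. Theorem 2 relies on having many output letters, and for counting itself Theorem 1 does not improve on $O(n\cdot n!)$. For majority and parity, the optimal length lies between $\Omega(n^3)$ and $2^{6n}$.

## References

[1] J. Balogh, J. A. Csirik, Y. Ishai, and E. Kushilevitz, "Private computation using a PEZ dispenser," *Theoretical Computer Science*, vol. 306, pp. 69–84, 2003.

[2] Y. Abe, M. Iwamoto, and K. Ohta, "A note on a private PEZ protocol," in *Proc. 11th Asia-Europe Workshop on Concepts in Information Theory*, 2019, arXiv:1907.02944.

[3] Y. Abe, M. Iwamoto, and K. Ohta, "Efficient private PEZ protocols for symmetric functions," in *Proc. TCC*, 2019; IACR ePrint 2019/1069.

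[4] Y. Abe, M. Iwamoto, and K. Ohta, "How to improve the private PEZ protocol for general functions" (in Japanese), in *Proc. Computer Security Symposium*, 2019.

[5] Y. Abe, M. Iwamoto, and K. Ohta, "Efficient private PEZ protocols without binary-input restrictions," *IEICE Trans. Fundamentals* (cited from memory; the text was not available for comparison).

[6] J.-P. Allouche and J. Shallit, "The ubiquitous Prouhet–Thue–Morse sequence," in *Sequences and Their Applications*, Springer, 1999, pp. 1–16.

[7] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, pp. 109–114, 1965.

[8] I. Krasikov and Y. Roditty, "On a reconstruction problem for sequences," *J. Combin. Theory Ser. A*, vol. 77, pp. 344–348, 1997.

[9] R. Paturi, "On the degree of polynomials that approximate symmetric Boolean functions," in *Proc. 24th ACM STOC*, 1992, pp. 468–474.
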